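# Basins of attraction of the spherical $p$-spin model in an arbitrarily weak field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero-temperature relaxation of the pure spherical $p$-spin model, $p\ge3$, in a time-dependent magnetic field chosen with knowledge of the couplings, the starting point and the target. We prove that, with high probability, a field of arbitrarily small $N$-independent strength can drive all but an exponentially small fraction of the configurations to every local minimum, the ground state included, in a time independent of $N$. It can also drive them to all but an exponentially small fraction of the other configurations. We further prove that, in zero field, the basin of every minimum whose energy density lies a fixed amount below the threshold contains exponentially many nearly orthogonal points having arbitrarily small overlap with the minimum.

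&nbsp;

The spherical $p$-spin model has exponentially many metastable states, with energies between the ground state and a threshold [1–3]. A quench does not find the deep ones. The system ages at the threshold [4], and it is now a theorem that on times of order one it reaches no stable well [5,6].

Barrat and Franz [7] approached this fact through the basins of attraction. They started the dynamics at a prescribed overlap from an equilibrium configuration and found that the size of the basin depends strongly on how the starting point is weighted. For the Boltzmann weight, with $p=3$ and $T=0.6$, the system returned from overlaps as small as $0.342$. They concluded that the basins are arranged in a complicated way. Kurchan and Laloux [8] had argued earlier that an aging system moves in nearly flat channels, along the borders between basins. Neither work determines which basins border the aging state, or how far a basin extends.

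This letter treats both questions at zero temperature. We call a state accessible if an arbitrarily weak field can take the system there in a time that does not grow with $N$. We show that *every* local minimum is accessible from almost every configuration. Almost every configuration is accessible too, so a weak field can undo the quench. We then show that the unforced basins of the minima strictly below the threshold reach overlap zero.

We first recall the closest earlier work.

- Dembo and Subag [9] derived the limiting equations for dynamics started in a band around a critical point.
- Kent-Dobias [10] found with replicas that saddles of extensive index and threshold minima have arbitrarily close stationary neighbours.
- Basins with long tentacles were observed in oscillator networks in [11] and established rigorously in [12]. Optimal control of paths in high-dimensional landscapes is studied in [13].
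- Our notion of accessibility is Conley's chain relation [14], with $N\to\infty$ taken first.

Two ideas in the proofs are borrowed. One is Subag's construction by orthogonal steps along eigenvectors of the Hessian [15], which we use throughout the spectrum and start from a multiple of a critical point. The other is the idea of Huang and Sellke [6] that a well cannot depend on the randomness of the process that finds it.

Fix $p\ge3$. On the unit sphere $S\subset\mathbb R^N$ let
$$h(x)=N^{-1/2}\sum_{i_1,\dots,i_p}g_{i_1\dots i_p}\,x_{i_1}\cdots x_{i_p}=J(x,\dots,x),$$
where the $g$'s are independent standard Gaussians and $J$ is a symmetric tensor. The configuration $\sigma=\sqrt N x$ has energy $-Nh(x)$. (The energies of [7] are smaller by a factor $\sqrt2$.) We call $h$ the *depth*, so minima of the energy are maxima of $h$. The threshold depth is
$$E_{\rm th}=2\sqrt{(p-1)/p}.$$
The dynamics in a field $u(t)\perp x(t)$ is
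$$\dot x=V(x)+u,\qquad V(x)=\nabla h(x)-p\,h(x)\,x. \tag{1}$$
In these units $|u|$ is the root mean square field on a spin. We write $\Phi_t$, $t\in\mathbb R$, for the flow in zero field. The basin of a critical point $a$ is
$$B(a)=\{x\in S:\Phi_tx\to a\text{ as }t\to\infty\}.$$
We say that $x$ can be *driven to $y$ with strength $\varepsilon$ in time $\tau$* if (1) has a Lipschitz solution from $x$ to $y$, of duration at most $\tau$, with $|u|\le\varepsilon$.

**Theorem 1.** *For every $\varepsilon>0$ there are $\delta,\tau,c>0$, depending only on $p$ and $\varepsilon$, such that the following holds with probability tending to one. For all $x,y\in S$ with*
$$h(\Phi_\tau x)\le E_{\rm th}+\delta,\qquad h(\Phi_{-\tau}y)\ge -E_{\rm th}-\delta, \tag{2}$$
*the point $x$ can be driven to $y$ with strength $\varepsilon$ in time $\tau$. Each condition in (2) fails only on a set of uniform measure at most $e^{-cN}$. The second condition holds at every local minimum of the energy.*

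The first condition says that free relaxation from $x$ has not passed the threshold. The second is its time reverse.

**Theorem 2.** *For every $\gamma>0$, $q\in(0,1)$ and $\varepsilon>0$ there are $c,\tau>0$ such that the following holds with probability tending to one. For every critical point $a$ with $h(a)\ge E_{\rm th}+\gamma$, the basin $B(a)$ contains at least $e^{cN}$ points $x^i$ with*
$$|x^i\cdot a-q|\le\varepsilon,\qquad |x^i\cdot x^j-q^2|\le\varepsilon\quad(i\ne j),$$
$$\big|h(x^i)-E_{\rm th}-(h(a)-E_{\rm th})q^p\big|\le\varepsilon .$$
*Each of them comes within distance $\varepsilon$ of $a$ before time $\tau$.*

Take $q$ and $\varepsilon$ small and average the points $x^i$. It follows that, for large $N$, none of these basins fits in a cap whose angular radius is a fixed amount less than $\pi/2$. Both theorems hold for all the stated minima at once, including atypical and degenerate ones.

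Thermal noise can be compensated by feedback.

**Corollary 3.** *There is $C=C(p)$ with the following property. Let $\varepsilon\le1$ and $0<T\le1/2$, and let $x,y$ be as in Theorem 1. Under Langevin dynamics at temperature $T$, a feedback field of strength at most $\varepsilon+C\sqrt T$ brings $x$ within distance $\sqrt{3T}$ of $y$ in time at most $\tau$, with probability tending to one.*

Two elementary observations show the limits of Theorem 1. First, a minimum whose Hessian has a gap $\kappa$ confines the system against fields smaller than a constant times $\kappa^2$. So a condition on $x$ is needed. Second, (1) gives $\dot h\ge-\varepsilon^2/4$. Raising the energy density by $\Delta$ therefore takes time at least $4\Delta/\varepsilon^2$. The theorem does not provide an algorithm for finding the ground state, because the field depends on the target.

We now turn to the proofs. They use auxiliary Gaussian vectors $z^1,z^2,\dots$, independent of each other and of $J$, with covariance $I/N$. We write $\mathbb E_z$ for their expectation and $\bar z^i$ for the projection of $z^i$ onto the ball of radius $2$.

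A *tree* $P(J,a,z)$ is a vector expression obtained from the leaves $a,\bar z^1,\bar z^2,\dots$ by finitely many operations
$$(P_1,\dots,P_{p-1})\mapsto J(\cdot,P_1,\dots,P_{p-1}).$$
Let $\varrho$ be the semicircle law on $[-pE_{\rm th},pE_{\rm th}]$. Let $\|J\|$ be the supremum of $|J(x_1,\dots,x_p)|$ over unit vectors. All that we need about the disorder is the next lemma, proved in Appendix A.

**Lemma 4.** *There are $K=K(p)$ and sets $\Omega_N=-\Omega_N$ of tensors, with $\mathbb P(\Omega_N)\to1$, such that along any sequence $J\in\Omega_N$ with $N\to\infty$:*

*(a) $\|J\|\le K$.*

*(b) For each polynomial $F$, uniformly in $|x|\le2$,*
$$\tfrac1N\operatorname{tr}F(\nabla^2h(x))-\int F(|x|^{p-2}\lambda)\,\varrho(d\lambda)\to0 .$$

*(c) Suppose that $a_N=0$, or that $a_N\in S$ and $|V(a_N)|\to0$. Then for each tree $P$,*
$$\operatorname{dist}\big(\mathbb E_zP(J,a_N,z),\ \mathbb Ra_N\big)\to0 .$$

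Part (c) says that a randomized exploration started at a critical point has its mean on the axis of that point. It holds for every critical point, and this gives the uniformity in the theorems.

It is convenient to take $N\to\infty$ once and for all. Fix a sequence $J\in\Omega_N$ and a nonprincipal ultrafilter on its indices. Limits are taken along this ultrafilter, and "most $N$" means a set of indices belonging to it.

Call a sequence $X=(X_N)$ of random vectors *regular* if $X_N$ is a function of a fixed finite number of the $z^i$, bounded and Lipschitz uniformly in $N$. Let $\mathcal X$ be the Hilbert space obtained from the regular sequences with the inner product
$$\langle X,Y\rangle=\lim\mathbb E_z\,X_N\cdot Y_N,$$
after dividing by null vectors and completing. The expectation $\mathbb E_z$ induces an orthogonal projection $\mathbb M$ on $\mathcal X$.

By Gaussian concentration, a uniformly Lipschitz scalar function of $z$ deviates from its mean by $\eta$ with probability at most $2e^{-c\eta^2N}$. In particular $|X_N|\to\|X\|$ in probability. Hence, for regular vectors,
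$$\|J(\cdot,X_1,\dots,X_{p-1})\|\le K\prod_i\|X_i\|,$$
and $J$ extends to a bounded symmetric multilinear form on $\mathcal X$. It defines $h$ and $V$ on $\mathcal X$, and the flow $\Phi_t$ on the unit ball of $\mathcal X$, by the same formulas as before. For regular $X$, the number $h(X_N)$ tends to $h(X)$ in probability, and $V(X_N)$ represents $V(X)$.

If $X$ is regular and $\|X\|=1$, we use the representative
$$\hat X_N=X_N/\max(|X_N|,\tfrac12).$$
It lies in the unit ball, which is invariant under the flow, and it lies on $S$ with probability tending to one. The sequence $\Phi_t\hat X_N$ is regular. It represents $\Phi_tX$, since its class solves the same integral equation.

For a sequence $a=(a_N)$ as in Lemma 4(c), let $\mathcal A(a)\subset\mathcal X$ be the closed linear span of the trees. It is stable under $J$, hence under $V$ and $\Phi_t$. Lemma 4(c) gives
$$\mathbb M\,\mathcal A(a)\subset\mathbb Ra. \tag{3}$$

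The following three lemmas are proved in Appendices B and C. The first constructs the paths along which the field moves the system.

**Lemma 5.** *Let $a_N\in S$, $|V(a_N)|\to0$ and $E=h(a)$. For every $\eta>0$ there are regular unit vectors $X^a(e,\theta)\in\mathcal A(a)$, for $|e|\le E_{\rm th}$ and $0\le\theta\le\pi/2$, with the following properties, where $q=\cos\theta$.*

*(i) Their representatives are bounded and Lipschitz in $(z,e,\theta)$, uniformly in $N$.*

*(ii) $X_N^a(e,0)=a_N$, the vector $X_N^a(e,\pi/2)$ does not depend on $a$, and $\mathbb MX^a(e,\theta)=qa$.*

*(iii) For $X=X^a(e,\theta)$,*
$$\big\|\nabla h(X)-pe\,X-p(E-e)q^{p-1}a\big\|\le\eta .$$

*Replacing $J$ by $-J$ replaces $X^a(e,\theta)$ by $X^a(-e,\theta)$.*

Projecting (iii) along $X$ and orthogonally to $X$ gives
$$|h(X)-e-(E-e)q^p|\le\eta/p,\qquad \|V(X)\|\le p|E-e|\,q^{p-1}+\eta . \tag{4}$$

The second lemma says that beyond the threshold the flow forgets the auxiliary randomness.

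**Lemma 6.** *Let $X$ be a regular unit vector with $\hat X_N$ $L$-Lipschitz, and suppose that $\omega=p(h(X)-E_{\rm th})>0$. Then*
$$\|\Phi_tX-\mathbb M\Phi_tX\|\le Le^{-\omega t}\qquad(t\ge0).$$

The third turns convergence in $\mathcal X$ into membership of the exact basin at finite $N$.

**Lemma 7.** *Let $a_N\in S$ satisfy $V(a_N)=0$. Let $X$ be a regular unit vector such that $\Phi_tX\to a$ exponentially fast. Then $\operatorname{dist}(\hat X_N,B(a_N))\to0$ in probability.*

We draw two consequences from (3) and Lemma 6. For $a=0$, a unit vector cannot be close to its mean. Therefore
$$h(X)\le E_{\rm th}\qquad\text{for every regular unit vector }X\in\mathcal A(0). \tag{5}$$

Next let $E=h(a)>E_{\rm th}$ and $q_0\in(0,1)$. Take $\eta\le\frac p2(E-E_{\rm th})q_0^p$ in Lemma 5. We claim that there are $C,\omega>0$ such that
$$\|\Phi_tX^a(E_{\rm th},\theta)-a\|\le Ce^{-\omega t}\qquad\text{whenever }\cos\theta\ge q_0 . \tag{6}$$
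Indeed, by (4) all these vectors have depth at least $E_{\rm th}+\frac12(E-E_{\rm th})q_0^p$. By Lemma 6 and (3), their images under $\Phi_t$ lie within $Le^{-\omega t}$ of $\mathbb Ra$, with $L$ and $\omega$ independent of $\theta$. Once $Le^{-\omega t}<1$, their overlap with $a$ cannot vanish. This overlap is continuous in $\theta$ and equals $1$ at $\theta=0$, so it is positive. This proves (6).

We can now connect approximate critical points.

**Proposition 8.** *For every $\varepsilon>0$ there are $\delta,\tau_0,N_0$ such that the following holds for $N\ge N_0$ and $J\in\Omega_N$. If $a,b\in S$ satisfy*
$$|V(a)|,\ |V(b)|\le\delta,\qquad h(b)\le E_{\rm th}+\delta,\qquad h(a)\ge-E_{\rm th}-\delta,$$
*then $b$ can be driven to $a$ with strength $\varepsilon$ in time $\tau_0$.*

*Proof.* Call a path on $S$ *flat* if $|V|\le\varepsilon/2$ along it. A flat path of length $\ell$ can be followed in either direction at speed $\varepsilon/2$, using the field $u=\dot x-V(x)$. This takes strength $\varepsilon$ and time $2\ell/\varepsilon$.

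Suppose that the proposition is false. Choose counterexamples with $\delta=1/j$ and $\tau_0=j$, in increasing dimensions, and form $\mathcal X$ from this sequence. We obtain unit vectors $a,b$ with
$$V(a)=V(b)=0,\qquad h(b)\le E_{\rm th},\qquad h(a)\ge-E_{\rm th}.$$
It suffices to drive $b_N$ to $a_N$ in bounded time for most $N$.

Choose $q_0\in(0,1)$ with $p(K+E_{\rm th})q_0^{p-1}\le\varepsilon/8$. Put
$$e_a=\min(h(a),E_{\rm th}),\qquad e_b=\max(h(b),-E_{\rm th}).$$
Let $\theta_a=0$ if $e_a=h(a)$, and $\theta_a=\arccos q_0$ otherwise. Define $\theta_b$ in the same way. Take $\eta\le\varepsilon/8$ so small that (6) applies to $a$ if $\theta_a\neq0$, and applies to $b$ with the tensor $-J$ if $\theta_b\ne0$.

Vary first $\theta$, then $e$, then $\theta$ again. By Lemma 5(ii) this gives a curve
$$X^b(e_b,\theta_b)\ \to\ X^b(e_b,\tfrac\pi2)\ \to\ X^a(e_a,\tfrac\pi2)\ \to\ X^a(e_a,\theta_a).$$
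By (4), $\|V\|\le\varepsilon/4$ along it. Apply concentration on a finite mesh of the parameter and use Lemma 5(i). With probability tending to one, the normalized representatives form a flat path on $S$ of bounded length.

If $\theta_a=0$, this path ends at $a_N$. Otherwise, switch the field off at its end. By (6), after a fixed time and with probability tending to one, the flow is as close to $a_N$ as we wish. Since $V$ is uniformly Lipschitz and $V(a_N)\to0$, the remaining geodesic to $a_N$ is flat.

If $\theta_b=0$, the path starts at $b_N$. Otherwise, (6) for $-J$ shows that the backward flow from its first point comes as close to $b_N$ as we wish in a fixed time. We go from $b_N$ to that trajectory along a flat geodesic, and then follow the trajectory forward in zero field.

For most $N$ some realization of $z$ has all these properties. The total time is bounded, which is a contradiction. ∎

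*Proof of Theorem 1.* Take $\delta$ and $\tau_0$ from Proposition 8. In zero field $\dot h=|V|^2$, and $|h|\le K$. So every forward or backward trajectory meets $\{|V|\le\delta\}$ within time $t_0=3K/\delta^2$. Set $\tau=\tau_0+2t_0$.

Let $b$ be such a point on the forward trajectory of $x$, and $a$ such a point on the backward trajectory of $y$. By (2) and the monotonicity of $h$, Proposition 8 applies to $a$ and $b$. We let $x$ relax to $b$, drive $b$ to $a$, and let $a$ relax to $y$.

For the measure estimate, apply (5) to $X=\Phi_\tau\bar z^1$. This holds for every sequence in $\Omega_N$ and every ultrafilter. Hence the spherical average of $h(\Phi_\tau x)$ is at most $E_{\rm th}+o(1)$, uniformly on $\Omega_N$. (This is the zero-temperature form of the upper bound in [5].) The function $h\circ\Phi_\tau$ is uniformly Lipschitz, so concentration on the sphere gives the bound $e^{-cN}$. For the second condition, replace $J$ by $-J$.

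Finally, at a local minimum $y$ of the energy we have $\nabla^2h(y)\preceq p\,h(y)$ on $y^\perp$. Lemma 4(b) forces $h(y)\ge E_{\rm th}-o(1)$. Since $\Phi_{-\tau}y=y$, the second condition holds. ∎

*Proof of Theorem 2.* We may assume that $q^2+\varepsilon<1$. Suppose that the theorem fails on $\Omega_N$. Choose counterexamples $a_N$ with $c=1/j$ and $\tau=j$, in increasing dimensions, and form $\mathcal X$. Then $h(a)\ge E_{\rm th}+\gamma$.

Let $X=X^a(E_{\rm th},\arccos q)$, with $\eta\le\varepsilon/2$ small enough for (6) with $q_0=q$. By (6) and Lemma 7,
$$\operatorname{dist}(\hat X_N,B(a_N))\to0$$
in probability. Use also Lemma 5(ii), (4) and (6). With probability tending to one, $\hat X_N$ lies on $S$ and satisfies the conditions of the theorem that concern a single point, with $\varepsilon/2$ in place of $\varepsilon$ and with some fixed $\tau$.

The overlap of two independent copies of $\hat X_N$ has mean $q^2+o(1)$. For some $c'>0$ and most $N$, it therefore differs from $q^2$ by more than $\varepsilon/2$ with probability at most $2e^{-c'N}$.

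Draw $\lceil e^{c'N/4}\rceil$ independent copies. With probability tending to one, all pairs have the required overlap. By Markov's inequality, at least half of the copies also satisfy the single-point conditions and lie within $o(1)$ of $B(a_N)$. Replace these copies by nearby points of $B(a_N)$. This contradicts the choice of $a_N$ for most $N$. ∎

To summarize, at zero temperature the aging state borders every basin, in the sense that an arbitrarily weak field carries it into any one of them. The approximate critical points with depths between $-E_{\rm th}$ and $E_{\rm th}$ are joined by nearly flat paths, and every deeper minimum is attached to these paths by tentacles of its basin. At fixed $N$ and vanishing field only the critical points are chain recurrent. With the limits in the other order, almost every configuration can be driven back to itself.

We have no explicit upper bound on $\tau$, and Theorem 2 does not cover marginal minima. At a fixed positive temperature, Corollary 3 needs a field of order $\sqrt T$. Whether an arbitrarily weak field suffices in the range $T_s<T<T_d$ studied in [7] remains open.

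## Appendix A: Uniform estimates on the disorder

We prove Lemma 4. There are countably many monomials and trees. By a diagonal argument it is enough to prove each estimate with probability tending to one. We then intersect the resulting set with its negative.

Give the space $\mathcal T$ of symmetric tensors the Frobenius norm. Then $\sqrt NJ$ is a standard Gaussian vector in $\mathcal T$.

*Part (a).* The usual net argument gives $\mathbb E\|J\|\le K/2$ for some $K(p)$. Since $\|J\|\le\|J\|_F$, concentration gives
$$\mathbb P(\|J\|>K/2+t)\le e^{-Nt^2/2}. \tag{A1}$$
By Jensen's inequality, the same bound holds for any orthogonal projection of $J$.

*Part (b).* This is the argument of [15]. On $\{\|J\|\le K\}$ the spectra are bounded, so we may replace $F$ by a bounded Lipschitz function.

For fixed $x$, the restriction of $\nabla^2h(x)$ to $x^\perp$ is a GOE matrix with off-diagonal variance $p(p-1)|x|^{2p-4}/N$. Wigner's theorem and interlacing give convergence of the expectation, uniformly in $|x|\le2$.

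By the Hoffman–Wielandt inequality, the normalized trace is a $C/N$-Lipschitz function of $\sqrt NJ$. A deviation of size $\eta$ therefore has probability at most $2e^{-c\eta^2N^2}$. We conclude by a union bound over an $\eta$-net of the ball, using that the normalized trace is uniformly Lipschitz in $x$ when $\|J\|\le K$.

*Part (c).* Fix $a\in S$ and let
$$\mathcal T_a=\{J\in\mathcal T:\ J(v,a,\dots,a)=0\text{ for all }v\perp a\}.$$
Let $J^a$ be the orthogonal projection of $J$ onto $\mathcal T_a$. The symmetrization of $v\otimes a^{\otimes(p-1)}$ has norm $|v|/\sqrt p$ when $v\perp a$. Hence
$$\|J-J^a\|_F=|V(a)|/\sqrt p. \tag{A2}$$
For $a=0$, put $\mathcal T_a=\mathcal T$. Let $\Pi$ be the projection onto $a^\perp$, and define on $\mathcal T_a$
$$F_P(J)=\Pi\,\mathbb E_zP(J,a,z).$$
We claim that for every tree $P$ and every integer $k\ge1$,
$$\big(\mathbb E|F_P(J^a)|^{kN}\big)^{1/(kN)}\le C_{P,k}\,N^{-1/2}. \tag{A3}$$

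The proof is by induction on the number of internal vertices of $P$. For a leaf, $F_P=0$. For any tree, invariance under the orthogonal maps fixing $a$ gives $\mathbb EF_P(J^a)=0$.

We need a factorization estimate. If $Y$ is an $L$-Lipschitz vector function of $z$, the Poincaré inequality gives $\operatorname{Cov}(Y)\preceq L^2I/N$. Apply Cauchy–Schwarz to each entry of a random tensor $Z$. This yields
$$\big\|\mathbb E_z[(Y-\mathbb E_zY)\otimes Z]\big\|_F^2\le L^2N^{-1}\,\mathbb E_z\|Z\|_F^2. \tag{A4}$$

Take $J,\tilde J\in\mathcal T_a$ with $\|\tilde J\|_F\le1$, and a unit vector $w\perp a$. Differentiating the tree gives
$$w\cdot DF_P(J)[\tilde J]=\sum_v\mathbb E_z\,\tilde J\big(L_v^{\mathsf T}w,P_{v,1},\dots,P_{v,p-1}\big).$$
The sum runs over the internal vertices $v$. The $P_{v,i}$ are the subtrees at the children of $v$, and $L_v$ is the matrix that carries the value at $v$ to the root.

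Write $\Lambda$ for any quantity of the form $C_P(1+\|J\|)^{C_P}$. All the arguments of $\tilde J$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz in $z$. We simplify each term in three steps.

1. By repeated use of (A4), replace every argument by its expectation. The error is at most $\Lambda N^{-1/2}$.
2. Replace each $\mathbb E_zP_{v,i}$ by its projection on $\mathbb Ra$. The error is at most $\Lambda\sum_i|F_{P_{v,i}}(J)|$.
3. What remains is a factor bounded by $\Lambda$, times
$$\tilde J(\mathbb E_zL_v^{\mathsf T}w,a,\dots,a)=\tilde J(a,\dots,a)\;w\cdot\mathbb E_zL_va .$$
This identity uses $\tilde J\in\mathcal T_a$. The vector $L_va$ is the tree obtained by replacing the subtree at $v$ with the leaf $a$.

Thus
$$\|DF_P(J)\|_{\rm op}\le\Lambda\Big(N^{-1/2}+\sum_{P'}|F_{P'}(J)|\Big), \tag{A5}$$
where the sum is over finitely many trees with fewer internal vertices than $P$.

We now use the Maurey–Pisier inequality [16]. If $G,G'$ are independent copies of a centered Gaussian vector, $F$ is a vector-valued polynomial map with $\mathbb EF(G)=0$, and $m\ge1$, then
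$$\mathbb E|F(G)|^m\le(\pi/2)^m\,\mathbb E|DF(G)[G']|^m .$$
Take $G=J^a$ and $m=kN$. Given $G$, the vector $DF_P(G)[G']$ is Gaussian in $\mathbb R^N$ with covariance at most $\|DF_P(G)\|_{\rm op}^2\,I/N$. Its conditional $L^{kN}$ norm is therefore at most $C_k\|DF_P(G)\|_{\rm op}$.

By (A1), $\Lambda$ is bounded in $L^{2kN}$. So (A5), Cauchy–Schwarz and the induction hypothesis with $2k$ prove (A3).

Markov's inequality now gives
$$\mathbb P\big(|F_P(J^a)|>N^{-1/4}\big)\le(C_PN^{-1/4})^N .$$
This settles the case $a=0$. It also survives a union bound over an $N^{-1/8}$-net of $S$, which has at most $(3N^{1/8})^N$ points.

For arbitrary $a\in S$, let $a'$ be the nearest point of the net. On $\{\|J\|\le K\}$, (A2) gives
$$\|J-J^{a'}\|\le C(|V(a)|+N^{-1/8}).$$
Trees are Lipschitz in $(J,a)$ on bounded sets. Hence, with probability tending to one, for all $a\in S$,
$$\operatorname{dist}(\mathbb E_zP(J,a,z),\mathbb Ra)\le C_P\big(|V(a)|+N^{-1/8}\big).\qquad ∎$$

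## Appendix B: Construction of the paths

We prove Lemma 5. Choose integers $k,n$ below, depending only on $p$ and $\eta$. Put
$$s=\frac{\sin^2\theta}{n},\qquad r_j^2=q^2+js,\qquad f(v)=\Big(1-\frac{v^2}{(2pE_{\rm th})^2}\Big)^k .$$
Starting from $X_0=qa$, define for $0\le j<n$
$$A_j=\nabla^2h(X_j)-pe\,r_j^{p-2}I,\qquad Y_j=c_jf(A_j)\bar z^{j+1},\qquad X_{j+1}=X_j+\sqrt s\,Y_j .$$
The constant $c_j>0$ is chosen so that
$$\pi_j(d\lambda)=c_j^2\,f\big(r_j^{p-2}(\lambda-pe)\big)^2\varrho(d\lambda)$$
is a probability measure. Set $X^a(e,\theta)=X_n$.

Each $X_j$ is a finite linear combination of trees. The numbers $\sqrt s$, $r_j$ and $c_j$ are Lipschitz in $(e,\theta)$, which gives (i). The symmetry under $J\to-J$ holds because $f$ and $\varrho$ are even.

Let $\mathbb M_j$ be the orthogonal projection on $\mathcal X$ induced by conditioning on $z^1,\dots,z^j$. The vector $\bar z^{j+1}$ is centered with covariance $(1+o(1))I/N$. Hence $\mathbb M_jY_j=0$, which together with the definitions gives (ii). By Lemma 4(b) and induction,
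$$\|Y_j\|=1,\qquad\|X_j\|=r_j,\qquad\|A_jY_j\|^2=\int r_j^{2p-4}(\lambda-pe)^2\,\pi_j(d\lambda). \tag{B1}$$
In particular $\|X_n\|=1$.

For small $v>0$,
$$\pi_j\big(r_j^{p-2}|\lambda-pe|>v\big)\le\frac{f(v)^2}{f(v/2)^2\,\min_{|e'|\le E_{\rm th}}\varrho(|\lambda-pe'|\le v/2)} .$$
The right side tends to zero as $k\to\infty$. So the last quantity in (B1) is at most $\kappa^2$, where $\kappa=\kappa(k)\to0$ uniformly in the other parameters.

Next we compute the conditional mean of the third derivative. Fix $j$ with $r_j>0$, and let $F$ be a polynomial with
$$F'(\lambda)=c_j^2f(\lambda-pe\,r_j^{p-2})^2 .$$
Put $\phi_N(x)=N^{-1}\operatorname{tr}F(\nabla^2h(x))$. Averaging over $\bar z^{j+1}$ shows that the conditional mean of the vector $\nabla^3h(X_j)[Y_j,Y_j]$ is $(1+o(1))\nabla\phi_N(X_j)$.

By Lemma 4(b), $\phi_N$ converges uniformly on $|x|\le2$ to
$$\phi(x)=\int F(|x|^{p-2}\lambda)\,\varrho(d\lambda),$$
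which is a polynomial in $|x|^2$. By Lemma 4(a), the second derivatives of $\phi_N$ are uniformly bounded. The gradients therefore converge uniformly on $|x|\le3/2$. This gives
$$\mathbb M_j\nabla^3h(X_j)[Y_j,Y_j]=(p-2)\,r_j^{p-4}\,\bar\lambda_j\,X_j,\qquad\bar\lambda_j=\int\lambda\,\pi_j(d\lambda). \tag{B2}$$
Moreover $r_j^{p-2}|\bar\lambda_j-pe|\le\kappa$.

Now put
$$\Psi_j=\nabla h(X_j)-pe\,r_j^{p-2}X_j,$$
so that $\Psi_0=p(E-e)q^{p-1}a$. Statement (iii) is the bound $\|\Psi_n-\Psi_0\|\le\eta$.

Fix a small $r_*>0$. For $r_j\ge r_*$, Taylor expansion in $\mathcal X$ gives
$$\Psi_{j+1}-\Psi_j=\sqrt s\,A_jY_j+\frac s2\Big\{\nabla^3h(X_j)[Y_j,Y_j]-(p-2)\,pe\,r_j^{p-4}X_j\Big\}+O(s^{3/2}).$$
The constants here and in the next paragraph depend only on $p$ and $r_*$.

By (B2), the $\mathbb M_j$-projection of this increment has norm at most $C(s\kappa+s^{3/2})$. The rest of the increment has norm at most $\sqrt s\,\kappa+Cs$, and these rests are mutually orthogonal. Since $ns\le1$, the sum of all increments with $r_j\ge r_*$ has norm at most $C(\kappa+n^{-1/2})$.

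If $q\ge r_*$, these are all the increments. Otherwise let $j$ be the first index with $r_j\ge r_*$. By homogeneity,
$$\|\Psi_0\|+\|\Psi_j\|\le C_p(r_*^2+1/n).$$
Choosing first $r_*$ small, and then $k$ and $n$ large, proves (iii). ∎

## Appendix C: Relaxation below the threshold

*Proof of Lemma 6.* Let $x_t=\Phi_t\hat X_N$, and let $D_t$ be its derivative with respect to $z$. This matrix exists almost everywhere and has $N$ rows. It satisfies
$$\|D_0\|_F^2\le NL^2,\qquad\|D_t\|_{\rm op}\le Le^{Ct},$$
$$\dot D_t=\big[\nabla^2h(x_t)-p\,h(x_t)I-p\,x_t\nabla h(x_t)^{\mathsf T}\big]D_t .$$

The last matrix in the bracket has rank one and bounded norm. By Lemma 4(a,b) and polynomial approximation,
$$N^{-1}\operatorname{tr}\big(\nabla^2h(x)-pE_{\rm th}\big)_+\to0$$
uniformly on the unit ball. Hence $d_t=\|D_t\|_F^2/N$ obeys
$$\dot d_t\le2p\big(E_{\rm th}-h(x_t)\big)d_t+o(1),$$
uniformly in $z$ and on bounded time intervals.

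Fix $\eta>0$. With probability tending to one, $x_0\in S$ and $h(x_0)\ge h(X)-\eta$. On that event $h(x_t)\ge h(X)-\eta$ for all $t\ge0$, so
$$d_t\le L^2e^{-2(\omega-p\eta)t}+o(1).$$
Off that event $d_t$ is still bounded. The Gaussian Poincaré inequality gives
$$\mathbb E_z|x_t-\mathbb E_zx_t|^2\le\mathbb E_zd_t .$$
Let $N\to\infty$ and then $\eta\to0$. ∎

*Proof of Lemma 7.* We use the Lyapunov–Perron method with a continuous spectral cutoff, so that no spectral gap is needed.

Write $V(a_N+y)=-Ay+R(y)$. The matrix
$$A=-\nabla^2h(a_N)+p\,h(a_N)I+p^2h(a_N)\,a_Na_N^{\mathsf T}$$
is symmetric and uniformly bounded. For $|y|,|y'|\le1$,
$$|R(y)-R(y')|\le K_1\max(|y|,|y'|)\,|y-y'| .$$
The same decomposition and bound hold in $\mathcal X$. By polynomial approximation, continuous functions of $A$ act there through their representatives.

Choose $\lambda>0$ with $\|\Phi_tX-a\|\le Ce^{-2\lambda t}$. Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,\lambda]$ and to $1$ on $[3\lambda/2,\infty)$. Consider the equation
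$$y(t)=e^{-tA}\chi(A)v+\int_0^te^{-(t-s)A}\chi(A)R(y(s))\,ds-\int_t^\infty e^{(s-t)A}\big(1-\chi(A)\big)R(y(s))\,ds, \tag{C1}$$
in the norm $\|y\|_*=\sup_{t\ge0}e^{\lambda t}|y(t)|$.

For $t\ge0$ we have
$$\|e^{-tA}\chi(A)\|\le e^{-\lambda t},\qquad\|e^{tA}(1-\chi(A))\|\le e^{3\lambda t/2}.$$
So on the ball $\|y\|_*\le2r$, the right side of (C1) has Lipschitz constant at most $6K_1r/\lambda$. Take $r=\min(1/4,\lambda/(12K_1))$. For $|v|\le r$, equation (C1) then has a unique solution $y_v$ in this ball, and $y_v$ is $2$-Lipschitz in $v$. This holds both in $\mathbb R^N$ and in $\mathcal X$.

Differentiating (C1) shows that $x(t)=a_N+y_v(t)$ solves $\dot x=V(x)$ and converges to $a_N$. By homogeneity,
$$\frac{d}{dt}\frac{x}{|x|}=|x|^{p-2}\,V\Big(\frac{x}{|x|}\Big).$$
Therefore $x(0)/|x(0)|\in B(a_N)$.

In $\mathcal X$, choose $t_0$ so that $y(t)=\Phi_{t_0+t}X-a$ satisfies $\|y\|_*\le r/2$. Then $y$ solves (C1) with $v=y(0)$. To see this, apply $\chi(A)$ to Duhamel's formula from time $0$, and apply $1-\chi(A)$ to Duhamel's formula backward from a time $t_1$. The boundary term is $O(e^{3\lambda t_1/2-2\lambda t_1})$, which vanishes as $t_1\to\infty$.

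Let $v_N$ be the projection of $\Phi_{t_0}\hat X_N-a_N$ onto the ball of radius $r$. It represents $y(0)$. For each $t$, the sequence $y_{v_N}(t)$ is regular. Its class solves (C1) in $\mathcal X$, because the integrands are equicontinuous and have uniformly exponential tails. By uniqueness this class is $y(t)$.

Taking $t=0$, we find that $\Phi_{t_0}\hat X_N$ is within $o(1)$ of $B(a_N)$ in probability. The map $\Phi_{-t_0}$ is uniformly Lipschitz and preserves $B(a_N)$, so the same is true of $\hat X_N$. ∎

## Appendix D: Thermal noise

We prove Corollary 3. With $\Pi_x=I-xx^{\mathsf T}$ and $W$ a standard Brownian motion, the Langevin equation is
$$dx=\big[V(x)+\Pi_xu-T(1-1/N)\,x\big]dt+\sqrt{2T/N}\;\Pi_x\,dW .$$
Let $(x^*,u^*)$ be the path and field given by Theorem 1. Let $K_2$ be a Lipschitz constant of $V$ on the unit ball, and put $L=2K_2+3$. Use the field
$$u=u^*+L(x^*-x)$$
until $D=|x-x^*|^2$ first reaches $3T$, and zero afterwards. Its strength is at most $\varepsilon+L\sqrt{3T}$.

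Before that time $x\cdot x^*\ge0$. Consequently
$$(x-x^*)\cdot\Pi_x(x^*-x)=-\big(1-(x\cdot x^*)^2\big)\le-D/2 .$$
Since $u^*\perp x^*$, we also have $|\Pi_xu^*-u^*|\le\varepsilon\sqrt D$. Itô's formula gives
$$dD\le(-D+2T)\,dt+dM,$$
where $M$ is a martingale whose quadratic variation up to time $\tau$ is at most $8T\tau/N$. Thus $D\le2T+2\sup|M|$. By Doob's inequality, $D<3T$ along the whole path with probability tending to one. ∎
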